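# A Short Proof of Risk and Weight Convergence for Adaptive Signature Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Signature Transfer (AdaST) combines predictors from several domains using cross-fitted weights. For its least-squares analogue, Li, Wu, Zhang and Shi (2026) prove that the weights and the prediction risk converge almost surely. By a separate argument based on inverse Gaussian Gram matrices, they show that the target weight has expected error $O(n_T^{-1/2})$. We derive their entire theorem from one deterministic lemma: on every dataset, the error of the weights is at most a constant times the error of the sample moments. The only probabilistic facts then needed are the strong law of large numbers and the variance of a sample mean. The same proof gives a mean-square rate, and it requires neither Gaussian features nor independence between domains.

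## 1 Introduction

A reliability detector for a large language model is hard to train in a domain with few labels. Li et al. (2026) therefore combine a target-domain detector with detectors trained on related source domains. Their main theorem concerns a least-squares version of this procedure. It identifies the limiting weights and risk, shows that transfer cannot hurt in the limit, and bounds the expected error of the target weight.

Their proof has two parts. The first, in their Appendices C and D, passes to the limit entry by entry in the empirical objective, compares objective values, and expands the risk term by term. The second, in their Appendix E, returns to the objective and bounds its error in expectation. This requires second moments of the fitted regression coefficients, which come from the mean of an inverse Wishart matrix and the independence of uncorrelated Gaussians. It also uses the independence of each fit from its held-out fold.

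Moments of fitted coefficients are delicate because a sample Gram matrix can be nearly singular. The weights, however, stay in the simplex no matter how poor the fits are. So we ask:

*Can a single bound on the weights give both the limit and the rate, without taking the expectation of any fitted coefficient?*

It can. Let $\delta$ be the distance between the sample moments and their means. If $\delta$ is below a fixed threshold, the Gram matrices are well conditioned and the weight error is $O(\delta)$. Above the threshold, the weight error is at most $\sqrt2$, which is again $O(\delta)$. This note makes two contributions:

1. We give a short, self-contained proof of the full theorem of Li et al. (2026), in which one inequality yields both weight convergence and its rate.
2. With no additional steps, we replace Gaussianity by moment conditions and strengthen the rate to a mean-square bound on the whole weight vector.

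### 1.1 Related Work

**Stacking and Multi-Source Transfer.** Combining predictors by their out-of-fold loss is known as stacking (Wolpert, 1992; Breiman, 1996). Hu and Zhang (2023) prove asymptotic optimality and weight convergence for cross-validated transfer in semiparametric models. Wan et al. (2025) give non-asymptotic bounds for cross-validated weights in high dimensions. The estimator and theorem studied here are due to Li et al. (2026), and theirs is the only earlier proof we know. We retain their use of the normal equations and their expression for the residual on the simplex.

**Stability of Quadratic Programs.** Daniel (1973) showed that the solution of a positive definite quadratic program moves by the order of a small perturbation of its objective. The comparison of first-order conditions in Equation 6 is the standard argument for this. It also appears in Appendix E of Li et al. (2026).

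**Functions of Sample Moments.** Treating a statistic by smoothness near the population moments, and by a crude bound elsewhere, is a classical device (Cramér, 1946, Section 27.7; see also Oehlert, 1992). Our simplification consists in applying it to the final weights. This bypasses the negative moments of sample covariance matrices, whose control outside the Gaussian case requires small-ball conditions (Mourtada, 2022). These references are given for credit, and none is invoked in the proof.

## 2 Method

This section recalls the least-squares procedure of Li et al. (2026). Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

### 2.1 Model and Assumptions

There are source domains $s\in[S]=\{1,\dots,S\}$ and a target domain $T$. In each domain we observe the first $n_s$ terms of an i.i.d. sequence of copies of $(x_s,y_s)\in\mathbb R^D\times\mathbb R$, where

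$$
y_s=x_s^\top\theta_s^\star+\varepsilon_s,\qquad \Sigma_s=\mathbb E[x_sx_s^\top],\qquad \sigma_s^2=\mathbb E\varepsilon_s^2 .
$$

Each domain has a fixed matrix $U_s\in\mathbb R^{D\times k}$ with orthonormal columns. Define

$$
\theta_s^\circ=U_s(U_s^\top\Sigma_sU_s)^{-1}U_s^\top\Sigma_s\theta_s^\star,
$$

$$
Q=[\theta_1^\circ-\theta_T^\star,\ \dots,\ \theta_S^\circ-\theta_T^\star,\ \theta_T^\circ-\theta_T^\star],\qquad
\overline H=Q^\top\Sigma_TQ .
$$

We assume the following, with $s$ ranging over $[S]\cup\{T\}$.

- **(A1)** $\mathbb E[x_s\varepsilon_s]=0$, and $\mathbb E\varepsilon_s^2$, $\mathbb E\|x_s\|^4$ and $\mathbb E\|x_s\varepsilon_s\|^2$ are finite.
- **(A2)** $U_s^\top\Sigma_sU_s\succ0$ and $\overline H\succ0$.
- **(A3)** The target sequence is divided once and for all into two folds. All sample sizes tend to infinity, and the fold sizes satisfy $n_{T,f}/n_T\to\rho_f\in(0,1)$ for $f=1,2$. The distributions, the subspaces and $S,D,k$ stay fixed.

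Sample and fold sizes are deterministic. If the fold assignment is drawn at random, independently of the data, we condition on it. No constant below depends on the assignment.

Li et al. assume (A2) and (A3), independent domains, $x_s\sim\mathcal N(0,\Sigma_s)$, and centered finite-variance noise independent of $x_s$. Then (A1) holds, with $\mathbb E\|x_s\varepsilon_s\|^2=\sigma_s^2\operatorname{tr}\Sigma_s$. Their setting is therefore a special case of the present one.

### 2.2 Two-Fold Out-of-Fold Weight Estimation

The procedure uses $S+3$ nonempty samples $\mathcal D_j$ of sizes $n_j$: the source samples, the full target sample, and the two target folds. We index them by

$$
j\in\mathcal J=[S]\cup\{T,\ (T,1),\ (T,2)\}.
$$

For a fold $j=(T,f)$, the symbols $U_j,\Sigma_j,\theta_j^\star,\theta_j^\circ$ refer to the target domain. Each sample gives a fit

$$
\widehat\theta_j\in\arg\min_{\theta\in\operatorname{col}(U_j)}\ \sum_{(x,y)\in\mathcal D_j}(y-x^\top\theta)^2 .
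$$

Let $\mathcal W=\{w\in\mathbb R^{S+1}:w\ge0,\ \mathbf 1^\top w=1\}$, and write $w_T=w_{S+1}$. The weight vector $\widehat w$ minimizes over $\mathcal W$ the out-of-fold loss

$$
L(w)=\frac1{n_T}\sum_{f=1}^2\ \sum_{(x,y)\in\mathcal D_{T,f}}
\Big(y-x^\top\Big[\sum_{s=1}^Sw_s\widehat\theta_s+w_T\widehat\theta_{T,3-f}\Big]\Big)^2 .
$$

Ties in these minimizations may be broken in any measurable way. The final estimator is

$$
\widehat\theta_{\mathrm{AdaST}}=\sum_{s=1}^S\widehat w_s\widehat\theta_s+\widehat w_T\widehat\theta_T .
$$

Since $\mathbb E[x_T\varepsilon_T]=0$, the risk of a coefficient $\theta$ on a fresh target observation is

$$
\mathcal R_T(\theta)=\mathbb E(y_T-x_T^\top\theta)^2
=\sigma_T^2+(\theta-\theta_T^\star)^\top\Sigma_T(\theta-\theta_T^\star). \tag{1}
$$

## 3 Asymptotic Analysis

### 3.1 Risk Analysis

By (A2), the quadratic $w^\top\overline Hw$ is strictly convex. It therefore has exactly one minimizer $w^\star$ on the compact convex set $\mathcal W$. The following statement contains Theorem 1 of Li et al. (2026).

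**Theorem 1 (Limiting weights, limiting risk and rate).** *Under (A1)–(A3),*

$$
\widehat w\xrightarrow{a.s.}w^\star,\qquad
\mathcal R_T(\widehat\theta_{\mathrm{AdaST}})\xrightarrow{a.s.}
\sigma_T^2+(w^\star)^\top\overline Hw^\star\ \le\ \sigma_T^2+\overline H_{S+1,S+1}.
$$

*The right-hand side is the almost sure limit of the target-only risk $\mathcal R_T(\widehat\theta_T)$. Equality holds if and only if $w^\star=e_{S+1}$, the last coordinate vector.*

*Furthermore, for a constant $K$ that does not depend on the sample sizes,*

$$
\mathbb E\|\widehat w-w^\star\|^2\le K\sum_{j\in\mathcal J}\frac1{n_j}. \tag{2}
$$

*In particular, if $n_s\ge cn_T$ for all $s\in[S]$ and a fixed $c>0$, then $\mathbb E|\widehat w_T-w_T^\star|=O(n_T^{-1/2})$.*

Appendix A proves the deterministic lemma, and Appendix B deduces the theorem from it.

### 3.2 An Example with Non-Integrable Fits

The following example is not needed for the proof. It shows that the moment bound on fitted coefficients has really been eliminated, since that bound can fail under our assumptions.

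Take $S=k=1$, $D=2$, $U_1=\theta_1^\star=e_1$, $U_T=e_2$ and $\theta_T^\star=e_1+e_2$. Let $x_T\sim\mathcal N(0,I_2)$ and $x_1=\exp(-1/V)\,e_1$, with $V$ uniform on $(0,1)$. Let the noise be standard normal and independent of the features. Then (A1) and (A2) hold with $\overline H=I_2$, so Equation 2 applies.

Given the source features, the first coordinate of $\widehat\theta_1-\theta_1^\circ$ is centered normal with variance $1/\sum_i\exp(-2/V_i)$. Restricting to the event $\max_iV_i\le t$ gives

$$
\mathbb E\|\widehat\theta_1-\theta_1^\circ\|\ge\sqrt{\frac{2}{\pi n_1}}\;t^{n_1}\exp(1/t)\qquad(0<t<1).
$$

Letting $t\downarrow0$ shows that the source fit has infinite expected error at every sample size.

## 4 Conclusion

The AdaST weights respond at most linearly to small errors in the sample moments, and the simplex caps their response to large errors. These two facts give a global bound from which the almost sure limit and the expected rate both follow. As in the original theorem, the dimensions and subspaces are fixed, and the logistic detector with estimated subspaces is not covered.

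## AI Use Statement

This note was written by an AI system.

## A Deterministic Lemma

For $(x,y)\in\mathcal D_j$, write $\varepsilon=y-x^\top\theta_j^\star$. Define the sample moments and their total error $\delta\ge0$ by

$$
\widehat\Sigma_j=\frac1{n_j}\sum_{\mathcal D_j}xx^\top,\qquad
\widehat g_j=\frac1{n_j}\sum_{\mathcal D_j}x\varepsilon,\qquad
\delta^2=\sum_{j\in\mathcal J}\Big(\|\widehat\Sigma_j-\Sigma_j\|^2+\|\widehat g_j\|^2\Big). \tag{3}
$$

**Lemma 1 (Stability in the sample moments).** *Under (A2), there are constants $\delta_0,C>0$, depending only on the collection $(U_s,\Sigma_s,\theta_s^\star)_s$, such that for every dataset and every choice of minimizers:*

*(i) if $\delta\le\delta_0$, then $\|\widehat\theta_j-\theta_j^\circ\|\le C\delta$ for all $j\in\mathcal J$;*

*(ii) $\|\widehat w-w^\star\|\le C\delta$, whatever the value of $\delta$.*

**Proof.** Here $O(\delta)$ denotes a quantity of norm at most $\delta$ times a constant depending only on $(U_s,\Sigma_s,\theta_s^\star)_s$.

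*The fits.* Whenever the inverse exists, the normal equations give

$$
\widehat\theta_j=U_j(U_j^\top\widehat\Sigma_jU_j)^{-1}U_j^\top(\widehat\Sigma_j\theta_j^\star+\widehat g_j). \tag{4}
$$

The right side is a fixed rational function of $(\widehat\Sigma_j,\widehat g_j)$ with denominator $\det(U_j^\top\widehat\Sigma_jU_j)$. At $(\Sigma_j,0)$, the denominator is nonzero and the value is $\theta_j^\circ$. Choose $\delta_0>0$ so that, for every $j$, the denominator has no zero on the closed ball of radius $\delta_0$ about this point. The function is smooth on that ball, hence Lipschitz there. This proves (i).

*The weights when $\delta\le\delta_0$.* By (i), for $f=1,2$,

$$
\widehat Q_f:=[\widehat\theta_1-\theta_T^\star,\ \dots,\ \widehat\theta_S-\theta_T^\star,\ \widehat\theta_{T,3-f}-\theta_T^\star]=Q+O(\delta).
$$

Because weights sum to one, $L$ agrees on $\mathcal W$ with $\ell(w)=n_T^{-1}\sum_f\sum_{\mathcal D_{T,f}}(\varepsilon-x^\top\widehat Q_fw)^2$. Differentiating gives

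$$
\tfrac12\nabla\ell(\widehat w)
=\sum_{f=1}^2\frac{n_{T,f}}{n_T}\,\widehat Q_f^\top\big(\widehat\Sigma_{T,f}\widehat Q_f\widehat w-\widehat g_{T,f}\big)
=\overline H\widehat w+O(\delta). \tag{5}
$$

The last step holds because $(\widehat Q_f,\widehat\Sigma_{T,f},\widehat g_{T,f})=(Q,\Sigma_T,0)+O(\delta)$ with $\delta\le\delta_0$, while $\|\widehat w\|\le1$ and the fold proportions sum to one.

Put $d=\widehat w-w^\star$. The segment between the two minimizers lies in $\mathcal W$, so their first-order conditions give $d^\top\overline Hw^\star\ge0\ge d^\top\nabla\ell(\widehat w)$. Hence

$$
\lambda_{\min}(\overline H)\,\|d\|^2
\le d^\top(\overline H\widehat w-\overline Hw^\star)
\le d^\top\big(\overline H\widehat w-\tfrac12\nabla\ell(\widehat w)\big)
=\|d\|\,O(\delta), \tag{6}
$$

and so $d=O(\delta)$.

*The weights when $\delta>\delta_0$.* The simplex has diameter $\sqrt2$, so $\|\widehat w-w^\star\|\le\sqrt2\le(\sqrt2/\delta_0)\,\delta$. This completes (ii). $\square$

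## B Proof of Theorem 1

**Sample moments.** Each pair $(\widehat\Sigma_j-\Sigma_j,\widehat g_j)$ is an average of $n_j$ i.i.d. terms $(xx^\top-\Sigma_j,\,x\varepsilon)$, which form an initial segment of a fixed sequence. By (A1), these terms have mean zero and a finite expected squared norm $v_j$. The strong law of large numbers and the variance of a sample mean, applied to each summand of Equation 3, give

$$
\delta\xrightarrow{a.s.}0,\qquad \mathbb E\delta^2=\sum_{j\in\mathcal J}\frac{v_j}{n_j}. \tag{7}
$$

**Asymptotic weights and risk.** By Lemma 1 and Equation 7, almost surely $\widehat w\to w^\star$ and $\widehat\theta_j\to\theta_j^\circ$ for all $j$. Thus $\widehat\theta_{\mathrm{AdaST}}-\theta_T^\star\to Qw^\star$ and $\widehat\theta_T-\theta_T^\star\to Qe_{S+1}$, and Equation 1 gives both risk limits. Since $e_{S+1}\in\mathcal W$ and $w^\star$ is the unique minimizer, $(w^\star)^\top\overline Hw^\star\le\overline H_{S+1,S+1}$, with equality if and only if $w^\star=e_{S+1}$.

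**Finite-sample rate.** Squaring Lemma 1(ii) and taking expectations gives Equation 2 with $K=C^2\max_jv_j$. If $n_s\ge cn_T$ for all sources, then by (A3) every $1/n_j$ is $O(1/n_T)$. Therefore

$$
\mathbb E|\widehat w_T-w_T^\star|\le\big(\mathbb E\|\widehat w-w^\star\|^2\big)^{1/2}=O(n_T^{-1/2}).\qquad\square
$$
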